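# Fisher Bounds Certify the Local Amplification Rate of a Gaussian Mechanism Exactly When They Extend to α Times the Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pierquin, Bellet, Tommasi and Boussard (2026) prove privacy amplification by synthetic data release by converting a bound $\eta$ on Fisher information into a bound on Rényi divergence. Their conversion has order $\sqrt\eta$, while the local expansion has order $\eta$, and they ask whether this gap can be closed. We show that $\sqrt\eta$ is optimal under their hypotheses. We then find the optimal conversion for arbitrary post-processings of a Gaussian mechanism, which include every generator and every release size.

Let the noise have unit variance, let $\Delta$ be the sensitivity, and fix a Rényi order $\alpha>1$. Suppose the Fisher bound holds on a segment of length $b\ge\Delta$ that starts at one neighbor and passes through the other. As $\eta\to0$, the worst-case divergence has order $\eta$ if $b\ge\alpha\Delta$. Otherwise it has order $\eta\,e^{(\alpha\Delta-b)\sqrt{2\log(1/\eta)}}/\log(1/\eta)$, and a generator with one ReLU attains the exact leading constant. For $\alpha\ge2$ or $\Delta\le1$, our non-asymptotic bounds match within an absolute constant. For $\alpha\geq2$, we also prove a sharp converse that limits how much Fisher information can overstate the privacy loss of any generator.

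## 1 Introduction

Synthetic data drawn from a differentially private generator is at least as private as the generator's weights. It can be more private, because the samples need not determine the weights. Pierquin et al. (2025) proved such an amplification for small releases from a linear generator. Pierquin et al. (2026) showed that it survives unlimited release when the parameters are bounded.

The second paper proposes a method that is not tied to linear models. One joins the output laws of two adjacent datasets by a path, bounds the Fisher information on the path by some $\eta$, and converts that bound into Rényi differential privacy. At infinitesimal sensitivity the privacy loss shrinks by the factor $\eta$. At positive sensitivity their criterion gives only order $\sqrt\eta$. Their conclusion asks whether a better criterion recovers the local rate globally.

We determine how far the criterion can be improved. Below, $\alpha>1$ is the Rényi order and $\Delta$ is the sensitivity in units of the noise.

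- **The square root is optimal under the original hypotheses.** A Bernoulli family satisfies them and has divergence of order $\sqrt\eta$ (Proposition 3.1).
- **For post-processed Gaussian mechanisms, the local rate has a sharp threshold.** A Fisher bound guarantees divergence $O(\eta)$ if and only if it covers a path of length at least $\alpha\Delta$. Below the threshold we find the exact asymptotic worst case as $\eta\to0$ (Theorem 5.2).
- **Two simple generators are the worst cases.** One reveals its weight with probability $\eta$, and the other reveals a ReLU of its weight. For $\alpha\ge2$ or $\Delta\le1$, the leakier of the two is within a factor 31 of the worst case, for all values of the parameters (Theorem 5.1).
- **Fisher information cannot be very pessimistic.** For $\alpha\geq2$, a small Fisher information $\eta$ at a point forces a divergence of order at least $\eta\,(\log\log(1/\eta)/\log(1/\eta))^2$ within distance $\Delta$. This order is attained (Theorem 6.1).

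The upper bounds apply to output perturbation and to DP-SGD in which each record is used a bounded number of times. For linear generators they improve the global $O(d^{-1/2})$ bound of Pierquin et al. (2026) to $O(d^{-1})$. Proofs are in the Appendix.

The threshold means that **bounding the Fisher information at every parameter the training procedure can produce is not enough to obtain the local rate**. For neighbors $v$ and $w$, one has to continue to the extrapolated point $\alpha v+(1-\alpha)w$, which need not come from any dataset.

## 2 Setting and Overview of the Results

**Rényi differential privacy.** For $\alpha>1$, let $D_\alpha(P,Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$. A mechanism is $(\alpha,\varepsilon)$-RDP if this divergence is at most $\varepsilon$ for the output laws of every ordered pair of adjacent datasets (Mironov, 2017). We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The letters $N,N'$ denote independent standard normal variables.

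**Gaussian paths.** We study the following class of families.

**Definition 2.1.** A family $P=(P_t)_{t\in\mathbb R}$ on a standard Borel space is a *Gaussian path* if there is a Markov kernel $K$ such that $P_t$ is the law of $Y\sim K(X,\cdot)$ with $X\sim\mathcal N(t,1)$.

We write $\mathbb E_t$ for expectation over $(X,Y)$ and set $e_t(x)=e^{tx-t^2/2}$. The likelihood ratio and the Fisher information of the path are

$$q_t=\frac{dP_t}{dP_0}(Y)=\mathbb E_0[e_t(X)\mid Y],\qquad I(t)=\mathbb E_0\big[(\partial_tq_t)^2/q_t\big].$$

**Proposition 2.2.** *In both cases below, the law of any randomized function of the trained weights forms a Gaussian path, and $P_0,P_\Delta$ are its laws on the two adjacent datasets. This covers every generator $f_V$ and every number of synthetic records, finite or infinite.*

1. *Output perturbation. The weights have law $\mathcal N(\theta_t,\mathrm{Id})$, where $v\neq w$ are the non-private parameters, $\Delta=\|v-w\|$, and $\theta_t=w+t(v-w)/\Delta$.*
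2. *DP-SGD with clipping norm $\kappa$ and noise $\mathcal N(0,\sigma^2\mathrm{Id})$ on each gradient sum. The batches are independent of the data and the noise, and each index occurs in at most $E$ batches. Here $\Delta=2\kappa\sqrt E/\sigma$. The run with parameter $t$ combines the clipped gradients of the two differing records with weights $1-t/\Delta$ and $t/\Delta$.*

**The conversion problem.** Releasing $X$ itself gives divergence $\alpha\Delta^2/2$. Put

$$G=e^{\alpha(\alpha-1)\Delta^2/2}-1,$$

and define the *contraction factor* $\Gamma(P)$ by

$$D_\alpha(P_\Delta,P_0)=\frac1{\alpha-1}\log\big(1+\Gamma(P)\,G\big).$$

By post-processing, $0\le\Gamma(P)\le1$.

**Definition 2.3.** For $\eta\in(0,1)$ and $b\ge\Delta$, let $\Gamma^*(\eta,b)$ and $D^*_\alpha(\eta,b)$ be the suprema of $\Gamma(P)$ and $D_\alpha(P_\Delta,P_0)$ over all Gaussian paths with $I\le\eta$ on $[0,b]$.

Thus $D^*_\alpha(\eta,b)$ is the best guarantee that any argument can deduce from this Fisher bound and the Gaussian structure. The opposite divergence is handled by exchanging the datasets.

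**Summary of the main results.** Fix $\alpha$ and $\Delta$, let $\eta\to0$, and write $L=\sqrt{2\log(1/\eta)}$.

| What is known about the family | Where $I\le\eta$ | Worst-case order of $D_\alpha(P_\Delta,P_0)$ |
|---|---|---|
| Only the Gaussian bound on $D_{2\alpha-1}$, as in prior work | $[0,\Delta]$, or all of $\mathbb R$ | $\sqrt\eta$ |
| Gaussian path | $[0,b]$, fixed $b\in[\Delta,\alpha\Delta)$ | $\eta\,e^{(\alpha\Delta-b)L}/L^2$ |
| Gaussian path | $[0,b]$ with $b\ge\alpha\Delta$ | $\eta$ |

## 3 Limits of the Envelope Criterion

Proposition 3.2 of Pierquin et al. (2026) considers a regular family with $I\le\eta$ and $D_{2\alpha-1}(P_t,P_0)\le U(t)$ on $(0,\Delta)$. It gives

$$D_\alpha(P_\Delta,P_0)\le\frac1{\alpha-1}\log\Big(1+\alpha\sqrt\eta\int_0^\Delta e^{(\alpha-1)U(t)}\,dt\Big).$$

They apply it with the post-processing envelope $U(t)=(2\alpha-1)t^2/2$. These hypotheses imply no better order in $\eta$.

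**Proposition 3.1.** *Fix $\alpha>1$ and $\Delta>0$. There is $c_0>0$ such that, for all small $\eta$, some smooth family of Bernoulli laws satisfies*

$$I(t)\le\eta\quad\text{and}\quad D_{2\alpha-1}(P_t,P_0)\le(2\alpha-1)t^2/2\qquad\text{for all }t\in\mathbb R,$$

*and has $D_\alpha(P_\Delta,P_0)\ge c_0\sqrt\eta$.*

An improvement must therefore use more about the mechanism. Several related comparisons are known. A Fisher bound classically controls the Hellinger distance. For Markov kernels, Baudoin and Eldredge (2021) show that its functional form, the reverse Poincaré inequality, is equivalent to a Hellinger contraction. Their Rényi-type bounds require the stronger reverse log-Sobolev inequality.

Wong and Shen (1995) pass from Hellinger distance to Kullback–Leibler divergence under a moment condition, with a logarithmic loss. Jia, Polyanskiy and Wu (2023) and Lee and Ma (2026) compare divergences between Gaussian mixtures. There the noise is added last, whereas here an arbitrary kernel acts after the noise.

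In privacy, Hannun, Guo and van der Maaten (2021) use Fisher information directly as a measure of leakage. Hu et al. (2024) compute both the Fisher information and the Rényi divergence of the rectified Gaussian mechanism. We will see that this mechanism is extremal.

## 4 From Outputs to an Effective Observation

The output $Y$ may be an infinite dataset, but the divergence depends only on the likelihood ratio $q_\Delta$. Define the *effective observation*

$$\xi=\frac{\log q_\Delta}{\Delta}+\frac\Delta2,\qquad\text{so that}\qquad q_\Delta=e_\Delta(\xi).$$

It is the value of $X$ that would carry the same evidence as $Y$. Let $\psi_t(x)=(x-t)_+^2\,e_t(x)$.

**Lemma 4.1.** *Every Gaussian path satisfies the following.*

1. *$\mathbb E_0[\psi_t(\xi)]\le I(t)$ for every $t\ge\Delta$.*
2. *$\mathbb E_0[(\sqrt{q_\Delta}-1)^2]\le\frac\Delta4\int_0^\Delta I(t)\,dt$.*
3. *$\mathbb E_0[e_\Delta(\xi)g(\xi)]\le\mathbb E_0[e_\Delta(X)g(X)]$ for every nonnegative, nondecreasing, convex $g:\mathbb R\to\mathbb R$.*

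Part 2 is the classical Hellinger bound, and part 3 is a case of data processing. Part 1 is the main tool. It says that the Fisher information at a point $t$ *beyond* the neighbor controls the outputs whose effective observation is slightly above $t$. The $\alpha$-th moment of $q_\Delta$ is proportional to $\mathbb E_0[e_{\alpha\Delta}(\xi)]$, which explains the threshold $\alpha\Delta$.

Part 1 rests on the convexity of $t\mapsto\log q_t+t^2/2$. This is a classical property of Gaussian smoothing, also used by Eldan and Lee (2018) in their work on Talagrand's convolution conjecture.

## 5 Optimal Privacy Amplification from Fisher Information

Two paths give the lower bounds.

The **erasure path** outputs $X$ with probability $\eta$ and a fixed symbol otherwise. It has $I\equiv\eta$ and $\Gamma=\eta$.

The **rectified path** outputs $(X-\tau)_+$. Its Fisher information is $I(t)=J(\tau-t)$, where

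$$J(s)=\frac{\phi(s)^2}{\Phi(s)}+s\phi(s)+\bar\Phi(s).$$

Since $J'(s)=-\phi(s)\,(s+\phi(s)/\Phi(s))^2<0$, the function $J$ decreases from $1$ to $0$. We choose $\tau=b+J^{-1}(\eta)$, so that $I\le\eta$ on the whole half-line $(-\infty,b]$. The contraction factor $\Gamma_{\rm ReLU}$ of this path is given by

$$1+\Gamma_{\rm ReLU}\,G=\Phi(\tau-\Delta)^\alpha\,\Phi(\tau)^{1-\alpha}+(1+G)\,\bar\Phi(\tau-\alpha\Delta).\tag{1}$$

Both formulas follow by separating the atom from the continuous part, as in Hu et al. (2024).

These paths arise from unlimited synthetic data release. Take independent weights $V_1\sim\mathcal N(t,1)$ and $V_2\sim\mathcal N(0,1)$, standard normal inputs $z$, and the generators

$$f_V(z)=z+e^{V_1}\mathbf 1\{V_2\le\Phi^{-1}(\eta)\},\qquad f_V(z)=z+(V_1-\tau)_+.$$

An infinite sample is a post-processing of the additive shift, and it determines that shift by the law of large numbers. The two releases are therefore equivalent to the erasure path and the rectified path.

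**Theorem 5.1** (Optimal conversion). *Let $\alpha>1$, $0<\Delta\le b$ and $\eta\in(0,1)$. Let $C=30$ if $\alpha\ge2$ or $\Delta\le1$, and $C=30/(\alpha-1)^2$ otherwise. Then*

$$\max\{\eta,\Gamma_{\rm ReLU}\}\ \le\ \Gamma^*(\eta,b)\ \le\ \Gamma_{\rm ReLU}+C\eta.$$

*If $b\ge\alpha\Delta$, then $\Gamma^*(\eta,b)\le C\eta$. In other words, every Gaussian path with $I\le\eta$ on $[0,\alpha\Delta]$ satisfies*

$$D_\alpha(P_\Delta,P_0)\le\frac1{\alpha-1}\log\Big(1+C\eta\,\big(e^{\alpha(\alpha-1)\Delta^2/2}-1\big)\Big).\tag{2}$$

The theorem determines $\Gamma^*$, and hence $D^*_\alpha$, within a factor $C+1$. The rectified term has coefficient one in both bounds, which yields exact asymptotics when that term dominates.

**Theorem 5.2** (Sharp threshold). *Fix $\alpha>1$ and $0<\Delta\le b$, and let $\eta\to0$. If $b\ge\alpha\Delta$, then $D_\alpha^*(\eta,b)=\Theta(\eta)$. If $m=\alpha\Delta-b>0$, then*

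$$D^*_\alpha(\eta,b)=(1+o(1))\,\frac{e^{\alpha(\alpha-1)\Delta^2/2-m^2/2}}{\alpha-1}\cdot\frac{\eta\,e^{m\sqrt{2\log(1/\eta)}}}{2\log(1/\eta)},$$

*and the rectified path attains this value.*

The excess over $\eta$ is subpolynomial, but it can be large. Take $\alpha=4$, $\Delta=1$ and $\eta=10^{-4}$. Post-processing gives $D_4\le2$, and the local expansion suggests $2\cdot10^{-4}$. The rectified path with $\tau=5.45$ has $I\le\eta$ on $(-\infty,1]$, yet (1) gives $D_4>1.1$. The same Fisher bound on $[0,4]$ would give $D_4<0.27$ by (2).

In the high-privacy regime, a path of length two also recovers the local constant.

**Theorem 5.3** (High privacy). *Let $\alpha>1$ and $\alpha\Delta\le1$. Every Gaussian path with $I\le\eta$ on $[0,2]$ satisfies*

$$D_\alpha(P_\Delta,P_0)\le\big(e^{3\alpha\Delta}+4\alpha\Delta\big)\,\eta\,\frac{\alpha\Delta^2}2.$$

The prefactor tends to one as $\alpha\Delta\to0$, uniformly in $\eta$ and in the generator. It cannot be smaller than one, since adding further Gaussian noise gives $I\equiv\eta$ and $D_\alpha=\eta\alpha\Delta^2/2$.

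**Application to Gram statistics.** Theorem 5.1 of Pierquin et al. (2026) states the following. Let $d\ge2$, and let $V$ be $\theta\in\mathbb R^{d\times k}$ plus standard Gaussian noise. Then the Fisher information of $V^\top V$ in a direction $H$ is at most $\frac{2\|\theta\|_F^2}{2\|\theta\|_F^2+d-1}\|H\|_F^2$. We can insert this bound directly.

**Corollary 5.4.** *Consider output perturbation of disjoint weight blocks $V^{(j)}\in\mathbb R^{d\times k_j}$ with $d\ge2$. Suppose the release is a post-processing of the Gram matrices $V^{(j)\top}V^{(j)}$, and every block of $v$ and $w$ has Frobenius norm at most $R$. Put*

$$\eta_r=\frac{2(R+r)^2}{2(R+r)^2+d-1}.$$

*Then (2) holds with $\eta=\eta_{(\alpha-1)\Delta}$. If $\alpha\Delta\le1$, Theorem 5.3 applies with $\eta=\eta_2$.*

With one block, this gives $D_\alpha(ZV,ZW)=O(1/d)$ for the linear generator with Gaussian inputs $Z$, at fixed $\alpha,\Delta,R$ and for every release size. This is the rate suggested after Theorem 5.3 of that paper. For unlimited release and $\alpha\ge2$ it is optimal (Appendix D.5).

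A product $AB$ with inner dimension $d$ is a block of the Gram matrix of $[A^\top\ B]$. The corollary therefore also covers nonlinear generators whose private weights enter only through disjoint products of this kind, such as low-rank adapters.

## 6 A Lower Bound for Every Generator

The preceding lower bounds concern the worst generator with a given Fisher bound. For a particular generator, another method might certify more. The next theorem limits the possible gain. Let $\lambda(\eta)=\log(1/\eta)/\log\log(1/\eta)$.

**Theorem 6.1.** *Fix $\alpha\ge2$ and $\Delta>0$. As $\eta\to0$, uniformly over Gaussian paths with $I(0)=\eta$,*

$$\sup_{|t|\le\Delta}D_\alpha(P_t,P_0)\ \ge\ (1-o(1))\,\frac{\Delta^2\eta}{\lambda(\eta)^2}.$$

*There are Gaussian paths with $I(0)=\eta_n\to0$ for which the left side equals $(\alpha/2+o(1))\,\Delta^2\eta_n/\lambda(\eta_n)^2$. Hence the order is optimal, and for $\alpha=2$ so is the constant.*

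The proof expands the score in Hermite polynomials, a device that Pierquin et al. (2026) use for their Fisher bound. It then applies Bernstein's inequality for polynomials. The examples come from Chebyshev polynomials, the classical extremal case of that inequality.

For instance, take any output-perturbed generator, and let $\eta$ be the supremum of its Fisher information over all parameters and unit directions. By Theorems 5.1 and 6.1, its worst-case divergence over pairs at distance at most $\Delta$ lies between constant multiples of $\eta/\lambda(\eta)^2$ and $\eta$. This holds for fixed $\alpha\ge2$ and $\Delta$ and all small $\eta$.

## 7 Conclusion and Limitations

The local rate cannot be recovered from the envelope hypothesis. For post-processed Gaussian mechanisms, a Fisher bound between the two neighbors gives $\eta^{1-o(1)}$, with a loss that we have identified exactly. Extending the bound to $\alpha$ times the sensitivity removes the loss.

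The erasure path also shows what this method cannot do at large orders. No argument based only on $I\le\eta$ and the Gaussian structure can certify a divergence below $\alpha\Delta^2/2-\log(1/\eta)/(\alpha-1)$.

We have not optimized the constant 30, nor its dependence on $\alpha$ when $\alpha<2$ and $\Delta>1$. For DP-SGD we provide only the conversion. Showing that a particular trained generator has small Fisher information is a separate problem.

## References

- F. Baudoin and N. Eldredge (2021). Transportation inequalities for Markov kernels and their applications. arXiv:2004.02050.
- R. Eldan and J. R. Lee (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal* 167.
- A. Hannun, C. Guo and L. van der Maaten (2021). Measuring data leakage in machine-learning models with Fisher information. *UAI*.
- S. Hu, S. Mahloujifar, V. Smith, K. Chaudhuri and C. Guo (2024). Privacy amplification for the Gaussian mechanism via bounded support. arXiv:2403.05598.
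- Z. Jia, Y. Polyanskiy and Y. Wu (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*.
- J. Lee and C. Ma (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.
- I. Mironov (2017). Rényi differential privacy. *IEEE CSF*.
- C. Pierquin, A. Bellet, M. Tommasi and M. Boussard (2025). Privacy amplification through synthetic data: insights from linear regression. *ICML*. arXiv:2506.05101.
- C. Pierquin, A. Bellet, M. Tommasi and M. Boussard (2026). Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895.
- A. Smith and A. Thakurta (2022). Fully adaptive composition for Gaussian differential privacy. Preprint.
- W. H. Wong and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23.

# Appendix

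## A Proof of Proposition 2.2

For output perturbation, let $e=(v-w)/\Delta$ and $X=\langle V-w,e\rangle\sim\mathcal N(t,1)$. The component of $V$ orthogonal to $e$ is independent of $X$, and its law does not depend on $t$. It can therefore be absorbed into the kernel.

For DP-SGD we spend the unused budget in one extra step. This is a familiar device in adaptive Gaussian composition (see Smith and Thakurta, 2022).

Let $g_1,\dots,g_S$ be the noisy gradient sums divided by $\sigma$. Given the past and all data-independent randomness, $g_i\sim\mathcal N(m_i+ta_i,\mathrm{Id})$, where $m_i$ and $a_i$ are functions of the conditioning that do not depend on $t$. The vector $a_i$ vanishes unless batch $i$ contains the differing index. In that case $\|a_i\|\le2\kappa/(\sigma\Delta)=E^{-1/2}$. Hence $\sum_{i\le S}\|a_i\|^2\le1$.

Append a scalar observation $g_{S+1}\sim\mathcal N(ta_{S+1},1)$, with $m_{S+1}=0$ and $a_{S+1}=(1-\sum_{i\le S}\|a_i\|^2)^{1/2}$. The likelihood ratio of the extended transcript, between parameters $t$ and $0$, is

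$$e^{tX-t^2/2},\qquad X=\sum_{i\le S+1}\langle a_i,g_i-m_i\rangle.$$

It has mean one for every $t$. So $X$ is standard normal under parameter $0$, and has law $\mathcal N(t,1)$ under parameter $t$. Since the ratio depends only on $X$, the conditional law of the transcript given $X$ does not depend on $t$. Composing this conditional law with the release gives the kernel. ∎

## B Proof of Proposition 3.1

Let $\beta=2\alpha-1$, and choose $a>0$ with $2^{\beta-3}a^{\beta-1}=\beta(\beta-1)/2$. Set

$$M=a\,\eta^{-1/(\beta-1)},\qquad p_0=\frac\eta{8M},\qquad u(t)=\frac{t^2}{1+t^2},\qquad p_t=p_0\,(1+Mu(t)).$$

Let $P_t$ be Bernoulli with mean $p_t$. For small $\eta$ we have $M\ge1$, so $p_t\le\eta/4\le1/2$. Since $(u')^2\le4u$,

$$I(t)=\frac{(p_0Mu')^2}{p_t(1-p_t)}\le8p_0M=\eta.$$

The outcome $0$ contributes at most $1-p_0$ to the $\beta$-th moment of the likelihood ratio. By convexity in $u\in[0,1]$,

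$$e^{(\beta-1)D_\beta(P_t,P_0)}-1\le p_0\big((1+Mu)^\beta-1\big)\le p_0(2M)^\beta t^2=\frac{\beta(\beta-1)t^2}2.$$

Thus $D_\beta(P_t,P_0)\le\beta t^2/2$. Finally, $\beta-1=2(\alpha-1)$ gives

$$e^{(\alpha-1)D_\alpha(P_\Delta,P_0)}\ge p_0(Mu(\Delta))^\alpha+(1-p_\Delta)^\alpha\ge1+\frac{a^{\alpha-1}u(\Delta)^\alpha}8\sqrt\eta-\frac{\alpha\eta}4.$$

Taking logarithms proves the claim for small $\eta$. ∎

## C Proof of Lemma 4.1

Use a regular conditional distribution to define $\Lambda(t)=\log\mathbb E_0[e^{tX}\mid Y]$. Almost surely, $\Lambda$ is finite at every integer, and hence finite, smooth and convex on $\mathbb R$. We have $q_t=e^{\Lambda(t)-t^2/2}$.

**Part 1.** By definition, $\Lambda(0)=0$ and $\Lambda(\Delta)=\Delta\xi$. For $t\ge\Delta$, convexity gives $\Lambda(t)\ge t\xi$ and $\Lambda'(t)\ge\xi$. Therefore

$$\frac{(\partial_tq_t)^2}{q_t}=(\Lambda'(t)-t)^2e^{\Lambda(t)-t^2/2}\ge(\xi-t)_+^2\,e^{t\xi-t^2/2}.$$

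Take expectations.

**Part 2.** Apply Cauchy–Schwarz to $\sqrt{q_\Delta}-1=\int_0^\Delta\frac{\partial_tq_t}{2\sqrt{q_t}}\,dt$ and take expectations.

**Part 3.** Let $x(r)=\Delta^{-1}\log r+\Delta/2$. The function $r\mapsto r\,g(x(r))$ has right derivative $g(x(r))+g'_+(x(r))/\Delta$, which is nondecreasing. So it is convex. Apply the conditional Jensen inequality to $e_\Delta(\xi)=\mathbb E_0[e_\Delta(X)\mid Y]$. ∎

## D Optimal Privacy Amplification from Fisher Information

Throughout this appendix,

$$T=\alpha\Delta,\qquad h(r)=r^\alpha-1-\alpha(r-1)\ge0,\qquad F(x)=h(e_\Delta(x)).$$

Likelihood ratios have mean one, so

$$\mathbb E_0F(\xi)=\Gamma(P)\,G,\qquad\mathbb E_0F(X)=G.$$

We also set $c(x)=F(x)/e_T(x)$ and $c_*=c(T+1)$.

### D.1 The shape of $F$

**Lemma D.1.**

1. *There is a finite positive measure $\nu$ on $[0,T]$ with $F(x)=(x-\Delta/2)^2\int e^{tx}\,\nu(dt)$.*
2. *The function $c$ is nondecreasing on $[\Delta/2,\infty)$.*
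3. *$c_*\le G/0.39$.*

*Proof.* Taylor's formula with integral remainder for $\beta\mapsto e^{\beta\ell}$, applied at $\beta=1$ and $\beta=\alpha$, gives

$$h(e^\ell)=\ell^2\int_0^\alpha\min\{(\alpha-1)\beta,\ \alpha-\beta\}\,e^{\beta\ell}\,d\beta.\tag{3}$$

Substituting $\ell=\Delta(x-\Delta/2)$ and $t=\beta\Delta$ proves part 1.

Since $e_\Delta^\alpha=(1+G)e_T$, we have $c(x)=(1+G)\,h(r)r^{-\alpha}$ with $r=e_\Delta(x)$. The derivative of $h(r)r^{-\alpha}$ is $\alpha(\alpha-1)r^{-\alpha-1}(r-1)$. This proves part 2.

For part 3, part 1 shows that $c(x)$ is $(x-\Delta/2)^2$ times a positive nonincreasing function. Let $\omega=1/(T+1-\Delta/2)$. Using this monotonicity for $z\le1$, and part 2 for $z\ge1$, we get

$$c(T+z)\ge c_*\big(1-\omega(1-z)_+\big)^2\qquad\text{for all }z\in\mathbb R.$$

Let $Q=(1-N)_+$. Then $\mathbb EQ=\Phi(1)+\phi(1)<1.0834$ and $\mathbb EQ^2=2\Phi(1)+\phi(1)>1.9246$. Minimizing over $\omega$ gives

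$$G=\mathbb E\,c(T+N)\ge c_*\,\mathbb E(1-\omega Q)^2\ge c_*\Big(1-\frac{(\mathbb EQ)^2}{\mathbb EQ^2}\Big)\ge0.39\,c_*.\qquad∎$$

### D.2 Proof of Theorem 5.1

The two paths of Section 5 give the lower bound.

For the upper bounds we may assume $b\le T$, because $\Gamma^*$ is nonincreasing in $b$ and we will prove $\Gamma^*(\eta,T)\le C\eta$. We may also assume $\eta<1/30$, because $\Gamma\le1$. Write $C=30C'$, so that $C'\ge1$. Fix a Gaussian path with $I\le\eta$ on $[0,b]$. We split $\mathbb E_0F(\xi)$ into three ranges.

**Step 1: $\xi\le\Delta+1$.** Let $r_1=e_\Delta(\Delta+1)$ and $A=h(r_1)/(\sqrt{r_1}-1)^2$. We claim that

$$k(r):=A(\sqrt r-1)^2-h(r)\ge0\qquad\text{on }(0,r_1].$$

Indeed, $k(1)=k'(1)=k(r_1)=0$, and

$$k''(r)=r^{-3/2}\big(A/2-\alpha(\alpha-1)r^{\alpha-1/2}\big)$$

changes sign once, from positive to negative, at some $r_0$. The three equalities force $1<r_0<r_1$. So $k\ge0$ on $(0,r_0]$ by convexity, and then on $[r_0,r_1]$ by concavity.

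By Lemma 4.1(2), this range contributes at most $A\eta\Delta^2/4$. To bound $A$, use $r_1\ge e^\Delta$ and $1-e^{-z}\ge z/(1+z)$, which give

$$(\sqrt{r_1}-1)^2\ge r_1\Big(\frac\Delta{2+\Delta}\Big)^2.$$

With $\mu=(\alpha-1)\Delta$, Lemma D.1(2) gives $h(r_1)\le c_*e_T(\Delta+1)=c_*r_1e^{\mu-\mu^2/2}$. Hence

$$\mathbb E_0[F(\xi);\ \xi\le\Delta+1]\le(1+\Delta/2)^2e^{\mu-\mu^2/2}\,c_*\eta\le4.5\,C'c_*\eta.\tag{4}$$

For the last inequality, if $\Delta\le1$ the prefactor is at most $2.25\sqrt e<4.5$. Otherwise $(1+\Delta/2)^2\le C'(1+\mu/2)^2$. The function $(1+\mu/2)^2e^{\mu-\mu^2/2}$ is maximal on $\mu\ge0$ at $(\sqrt{17}-1)/2$, where its value is below $4.47$.

**Step 2: $\Delta+1<\xi\le b+1$.** This range is the union over $j\ge1$ of

$$S_j=(b+1-j,\ b+2-j]\cap(\Delta+1,\infty).$$

Let $t_j=\max\{b-j,\Delta\}\in[\Delta,b]$. For $x\in S_j$, the number $z=x-t_j$ lies in $(1,2]$, so $z^2e^{-z^2/2}\ge4e^{-2}$. Moreover $T-x\ge j-2$ and $c(x)\le c_*$. Therefore

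$$\frac{F(x)}{\psi_{t_j}(x)}=\frac{c(x)\,e^{-(x-T)^2/2}}{z^2e^{-z^2/2}}\le\frac{e^2}4\,e^{-(j-2)_+^2/2}\,c_*.$$

Applying Lemma 4.1(1) at each $t_j$ gives

$$\mathbb E_0[F(\xi);\ \Delta+1<\xi\le b+1]\le\frac{e^2}4\Big(1+\sum_{i\ge0}e^{-i^2/2}\Big)c_*\eta\le5.1\,c_*\eta.\tag{5}$$

**Step 3: $\xi>b+1$.** For $x>b$, Lemma D.1(1) gives

$$\rho(x):=\frac{F(x)}{\psi_b(x)}=\Big(1+\frac{b-\Delta/2}{x-b}\Big)^2\int e^{(t-b)x+b^2/2}\,\nu(dt).$$

Both factors are log-convex, so $\rho$ is convex. With $m=T-b$,

$$\rho(b+1)=c(b+1)\,e^{m-m^2/2}\le1.65\,c_*.$$

*The case $b=T$.* Both factors are nonincreasing, so $\rho\le c_*$ on $[T+1,\infty)$. By Lemma 4.1(1), this range contributes at most $c_*\eta$. Together with (4), (5) and Lemma D.1(3),

$$\Gamma(P)\le\frac{4.5C'+5.1+1}{0.39}\,\eta\le C\eta.$$

This proves (2), and both upper bounds when $b\ge T$.

*The case $b<T$.* Let $s=J^{-1}(\eta)$ and $\tau=b+s$. Since $J(2)>2\phi(2)>1/30$, we have $s>2$. Set $\rho_*=\max\{\rho(b+1),\rho(\tau)\}$, and define

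$$g_0(x)=(\rho(x)-\rho_*)_+\ \text{ for }x\ge b+1,\qquad g_0(x)=0\ \text{ for }x<b+1.$$

The function $g_0$ is convex on $[b+1,\infty)$ and vanishes on $[b+1,\tau]$. So it is nonnegative, nondecreasing and convex on $\mathbb R$. The functions $(x-b)_+^2$ and $e_b/e_\Delta$ have the same three properties, because $b\ge\Delta$. Products preserve these properties, so Lemma 4.1(3) applies to $g=g_0\psi_b/e_\Delta$.

On $(b+1,\infty)$ we have $F\le\rho_*\psi_b+g_0\psi_b$. Parts 1 and 3 of Lemma 4.1 now give

$$\mathbb E_0[F(\xi);\ \xi>b+1]\le\rho_*\eta+\mathbb E_0\big[(F(X)-\rho_*\psi_b(X))_+;\ X>\tau\big].\tag{6}$$

Let $B=\mathbb E_0[F(X);\,X>\tau]$. The rectified path reveals $X$ on $\{X>\tau\}$, and $F\ge0$, so $B\le\Gamma_{\rm ReLU}\,G\le G$.

If $\rho_*=\rho(b+1)$, the right side of (6) is at most $B+1.65\,c_*\eta$.

Otherwise $\rho_*=\rho(\tau)>\rho(b+1)$, and convexity gives $\rho\ge\rho_*$ on $[\tau,\infty)$. Let

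$$M=\mathbb E_0[\psi_b(X);\ X>\tau]=s\phi(s)+\bar\Phi(s).$$

Then the right side of (6) equals $B+\rho_*(\eta-M)$, and $\rho_*M\le B\le G$. Since $\eta=J(s)$ and $s>2$,

$$\frac{\eta-M}M=\frac{\phi(s)^2}{\Phi(s)M}\le\frac{\phi(s)}{s\Phi(s)}\le s\phi(s)\le\eta.$$

So the right side of (6) is at most $B+\eta G$.

In either case, adding (4) and (5) and using Lemma D.1(3),

$$\Gamma(P)\le\Gamma_{\rm ReLU}+\Big(\frac{4.5C'+5.1+1.65}{0.39}+1\Big)\eta\le\Gamma_{\rm ReLU}+C\eta.\qquad∎$$

### D.3 Proof of Theorem 5.2

The case $b\ge T$ follows directly from Theorem 5.1.

Let $m=T-b>0$ and $s=J^{-1}(\eta)\to\infty$. Since $\tau-\Delta\ge s$ and $\bar\Phi(s)\le\eta$, the first term on the right of (1) lies in $[1-\alpha\eta,1]$. By Theorem 5.1, both $\Gamma_{\rm ReLU}\,G$ and $\Gamma^*G$ therefore equal

$$(1+G)\,\bar\Phi(s-m)+O(\eta).$$

From $\eta=J(s)\sim s\phi(s)$ we get $L^2=s^2+O(\log s)$, so $s-L\to0$. Hence

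$$\bar\Phi(s-m)\sim\frac{\phi(s)\,e^{ms-m^2/2}}s\sim\frac{\eta\,e^{mL-m^2/2}}{L^2}.$$

This quantity tends to zero and dominates $\eta$. The result follows from $\log(1+x)\sim x$. ∎

### D.4 Proof of Theorem 5.3

Let $\bar h=h/(\alpha(\alpha-1))$ and $h_0(r)=2(\sqrt r-1)^2$. Both functions vanish at $1$ together with their first derivatives, and $\bar h''/h_0''=r^{\alpha-1/2}$. So $\bar h(r)\le\max\{1,r^\alpha\}\,h_0(r)$. For $r=e_\Delta(x)$ with $x\le3$, this gives $\bar h(r)\le e^{3T}h_0(r)$.

For $x>3$, let $\ell=\log r\in(0,\Delta x)$. The kernel in (3) has total mass $\alpha(\alpha-1)/2$, so $\bar h(r)\le\ell^2e^{\alpha\ell}/2$. Also $h_0(r)\ge\ell^2/2$. Using $T\le1$,

$$\bar h(r)-h_0(r)\le\frac{\Delta^2x^2}2\,(e^{Tx}-1)\le\frac{\Delta^2}2\,T\,x^2e^x\le\frac{\Delta^2}2\cdot4T\,\psi_2(x).$$

The last step holds because $x^2e^x/\psi_2(x)=(x/(x-2))^2e^{2-x}\le9/e$.

Thus $\bar h(q_\Delta)\le e^{3T}h_0(q_\Delta)+2T\Delta^2\psi_2(\xi)$ always. Since $\Delta\le2$, parts 1 and 2 of Lemma 4.1 give

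$$\mathbb E_0\bar h(q_\Delta)\le(e^{3T}+4T)\,\eta\Delta^2/2.$$

Finally, $\log(1+x)\le x$ gives $D_\alpha(P_\Delta,P_0)\le\alpha\,\mathbb E_0\bar h(q_\Delta)$. ∎

### D.5 Proof of Corollary 5.4

By post-processing, we may take $Y$ to be the tuple of Gram matrices. For $t\ge0$, each block of $\theta_t$ has norm at most $R+(t-\Delta)_+$. Fisher information adds over independent blocks, and the squared norms of the blocks of $(v-w)/\Delta$ sum to one. The quoted Fisher bound therefore gives $I(t)\le\eta_{(t-\Delta)_+}$. Apply Theorems 5.1 and 5.3. ∎

To see that the rate $1/d$ is optimal, take one block with $k=1$. Unlimited release reveals the squared norm of the weights. Under $w$, this statistic has mean $d+\|w\|^2$ and variance $2d+4\|w\|^2$. For $\alpha\ge2$, Cauchy–Schwarz gives

$$D_\alpha(P_\Delta,P_0)\ge D_2(P_\Delta,P_0)\ge\log\Big(1+\frac{(\|v\|^2-\|w\|^2)^2}{2d+4\|w\|^2}\Big).$$

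## E Proof of Theorem 6.1

**Lower bound.** The score at $0$ is $\mathbb E_0[X\mid Y]$. Let $S=\mathbb E_0[X\mid Y]/\sqrt\eta$, so that $\mathbb E_0S=0$ and $\mathbb E_0S^2=1$. Set

$$u(t)=\mathbb E_0[S\,e_t(X)]=\mathbb E_0[S\,(q_t-1)].$$

By Cauchy–Schwarz and monotonicity in the order,

$$D_\alpha(P_t,P_0)\ge D_2(P_t,P_0)\ge\log(1+u(t)^2).\tag{7}$$

Let $H_j$ be the orthonormal Hermite polynomials and $a_j=\mathbb E_0[S\,H_j(X)]$. The $L^2$ expansion $e_t=\sum_jt^jH_j/\sqrt{j!}$ and Bessel's inequality give

$$u(t)=\sum_{j\ge1}\frac{a_jt^j}{\sqrt{j!}},\qquad\sum_ja_j^2\le1,\qquad a_1=\sqrt\eta.$$

On $[-\Delta,\Delta]$, truncating this series at degree $n$ makes an error of at most $\delta_n=(\sum_{j>n}\Delta^{2j}/j!)^{1/2}$.

Bernstein's inequality states that a polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le(n/\Delta)\max_{[-\Delta,\Delta]}|p|$. Applied to the truncated series, it gives

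$$\max_{|t|\le\Delta}|u(t)|\ge\frac{\Delta\sqrt\eta}n-\delta_n.$$

Fix $\gamma>0$ and take $n=\lceil(1+\gamma)\lambda(\eta)\rceil$. By Stirling's formula, $\delta_n^2=e^{-(1+o(1))n\log n}=\eta^{1+\gamma+o(1)}$. Hence $\delta_n=o(\sqrt\eta/n)$. Insert this in (7), and then let $\gamma\downarrow0$. None of the error terms depends on the path.

**Examples.** Let $n\to\infty$ through odd integers, and let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. It is odd, its maximum modulus on $[-1,1]$ is one, and $|\mathcal T_n'(0)|=n$. Its three-term recurrence gives $|\mathcal T_n(z)|\le(1+2|z|)^n$ for complex $z$. Define the real odd polynomial

$$p(x)=\mathbb E\,\mathcal T_n\big((x+iN')/\Delta\big).$$

Since $\mathbb E(t+N+iN')^j=t^j$ for all $j$, we have $\mathbb E\,p(t+N)=\mathcal T_n(t/\Delta)$. Differentiating at $0$ gives $|\mathbb E[Np(N)]|=n/\Delta$.

Set

$$M=\sqrt n\,\log n,\qquad\epsilon=\big(1+2(M+\sqrt n)/\Delta\big)^{-n}.$$

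The moment bound $\|N\|_{L^j}\le\sqrt j$ gives $\epsilon|p(x)|\le1$ for $|x|\le M$. So we can define a kernel with values $Y\in\{-1,1\}$ by

$$\mathbb E[Y\mid X]=\epsilon\,p(X)\,\mathbf 1\{|X|\le M\}.$$

For $|t|\le\Delta$, the same moment bound gives $\|p(t+N)\|_{L^4}\le(3+8\sqrt n/\Delta)^n$. By Hölder's inequality, uniformly in $|t|\le\Delta$,

$$\mathbb E\big[(1+|N|)\,|p(t+N)|;\ |t+N|>M\big]=O\Big((3+8\sqrt n/\Delta)^n\,e^{-(M-\Delta)^2/4}\Big)=o(1).$$

Let $y(t)=\mathbb E_tY$. By oddness, $y(0)=0$. The last estimate and the identity $y'(0)=\mathbb E_0[XY]$ give

$$\max_{|t|\le\Delta}|y(t)|\sim\epsilon,\qquad|y'(0)|\sim\epsilon n/\Delta.$$

Since $P_0$ is uniform on $\{-1,1\}$, we obtain $\eta_n=I(0)=y'(0)^2\sim\epsilon^2n^2/\Delta^2$, and

$$\sup_{|t|\le\Delta}D_\alpha(P_t,P_0)=\sup_{|t|\le\Delta}\frac1{\alpha-1}\log\frac{(1+y(t))^\alpha+(1-y(t))^\alpha}2\sim\frac{\alpha\epsilon^2}2\sim\frac\alpha2\cdot\frac{\Delta^2\eta_n}{n^2}.$$

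Finally, $\log(1/\eta_n)\sim n\log n$, so $\lambda(\eta_n)\sim n$. ∎
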